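# Shared Capacity Under Latent Regimes: Maximal Conditions for Indexability and an Asymptotically Sharp Guarantee for the Index Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can rank its stores' requests for drivers by a priority index when each store is indexable, meaning that it never asks for more drivers as they become more expensive. Gerum et al. (2026) proved this for one backlog model with an exogenous hidden regime. We treat general finite-horizon, multi-action, partially observed arms. An arm is indexable if its realized reward is supermodular in cumulative service and its information is exogenous. With two actions, information may also depend on total service. Both conditions are maximal. Every other finite information structure is non-indexable for some such reward, and every other deterministic reward becomes non-indexable when suitable wage and backlog costs are added. As a consequence, every finite two-action Markov arm with commuting transition matrices is indexable.

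We then bound the unmodified index policy under a hard pool of $N$ units. Suppose the arms are independent, with exogenous information, multimodular costs and a steady workload, and each uses at most $m\le N$ units. In the long run the policy earns at least $\max\{1/4,\ (1-\sqrt{m/N})/2\}$ of the optimal gain from the pool, and the constant $1/2$ cannot be improved. Even in the original driver model with stationary demand, the policy need not be asymptotically optimal.

## 1. Introduction

Rapid grocery delivery depends on decisions made before the orders exist. A dark store books drivers for the coming hour without seeing the demand regime, and leftover orders compete with the next hour's arrivals. When stores share a roster, a natural rule lets each name the highest price at which it would still want another driver, and then serves the highest bids. This is the index policy of Whittle (1988). Gerum et al. (2026) proved that the bids are well defined for a store with linear costs, a non-binding staffing limit and a regime that staffing does not affect. Their analysis raises two questions.

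First, how far does indexability extend? Stores may book drivers hours ahead, face nonlinear penalties or learn about their market by serving it. Indexability is usually established by studying the optimal policy of one model, so each such change calls for a new argument.

Second, how much can the ranking lose? Indexability makes it optimal for a relaxed problem, but an operator must respect the pool in every hour. Gerum et al. ask whether the loss per store vanishes in large networks.

We make two contributions. The first is a criterion for indexability that can be checked without solving a dynamic program (Theorem 1). It has one condition on rewards and one on information, and it covers binding limits, lead times, convex penalties and arbitrary exogenous demand. Neither condition can be weakened while keeping a guarantee for the whole class. With three or more actions, exogenous information is exactly what is needed. With two actions, information may also depend on total service, which brings in classical bandits and arms with commuting transition matrices.

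The second is a guarantee for the unmodified ranking (Theorem 2). Consider independent arms with exogenous information, multimodular costs and a steady workload. When each arm is small relative to the pool, the ranking earns almost half of the optimal long-run gain from that pool. One half is the true worst case. We also construct a stationary instance of the driver model in which the loss per store does not vanish (Theorem 3).

Section 2 discusses earlier work and Section 3 sets out the problem. Section 4 treats one store, Section 5 treats the network, and Section 6 concludes. Proofs are in Appendix A.

## 2. Literature Review

Our results connect three lines of research: conditions for indexability, lattice methods in control, and guarantees for index policies.

Whittle (1988) showed that classical bandits are indexable and asked for simple sufficient conditions in the restless case. The main general tool is the partial conservation law framework of Niño-Mora (2001), which requires verifying properties of a family of policies. Niño-Mora (2023) surveys it and the model-specific proofs. Glazebrook et al. (2011) study indexability with several actions, and Meshram and Kaza (2025) discuss the difficulties added by partial observation. Our closest predecessor is Gerum et al. (2026), whose indexability theorem is a special case of Theorem 1(i).

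Comparing two plans with their maximum and minimum is the method of Topkis (1998). Multimodularity is due to Hajek (1985), and Altman et al. (2000) developed it for queues. We use its description in cumulative coordinates (Murota, 2005), which Zipkin (2008) also exploits for lost-sales inventory. The pathwise inequalities in Proposition 1 belong to that literature. Information indexed by two clocks comes from Walsh (1981) and Mandelbaum (1986). Our converses are maximal-domain results in the spirit of Gul and Stacchetti (1999). We know of no earlier result of this kind for indexability.

Weber and Weiss (1990) prove asymptotic optimality under a global attractor condition and show that it can fail without one. Hodge and Glazebrook (2015) and Verloop (2016) obtain multi-action results under similar conditions, and Ghosh et al. (2023) give further counterexamples. Other policies achieve asymptotic optimality without an attractor (Brown and Smith, 2020; Hong et al., 2024; Fu et al., 2026). For finite systems, Liu and Zhao (2010) bound the index policy on identical two-state channels. Guha et al. (2010) obtain factor-two guarantees for modified index policies on feedback and monotone bandits, and we borrow their idea of a balanced price. Here that price appears only in the proof, and the policy is left unchanged.

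## 3. Problem Description

There are $L$ arms and $T$ periods. In period $t$ each arm receives $a_t\in\{0,\dots,m\}$ units from a pool of $N_t$ units. A *plan* for one arm is a sequence $a=(a_1,\dots,a_T)$, and a *history* is an initial segment of a plan. We identify a plan with its cumulative path $A_t=a_1+\dots+a_t$, where $A_0=0$.

All randomness is collected in a scenario $\omega$, which need not be observed. The arm earns a total reward $F(a,\omega)$, integrable for each plan. Any finite partially observed Markov decision process has this form, with $\omega$ listing its random draws in advance.

Our running example is a *store*. It has a dedicated crew $a_{\min}$, each driver delivers $v$ orders per period, and pooled drivers arrive $k\ge0$ periods after booking. With demand $x_t$, and $a_t=0$ for $t\le0$, its backlog and reward are

$$s_{t+1}=\bigl(s_t+x_t-v(a_{\min}+a_{t-k})\bigr)^+,\qquad F=F_0-\sum_{t=1}^T c_ta_t-\sum_{t=1}^T g_t(s_{t+1}).\tag{1}$$

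The penalties $g_t$ are convex and non-decreasing. The quantities $s_1,x_t,c_t,g_t,F_0$ may depend on $\omega$ in any way.

The model of Gerum et al. has margin $q$ per delivery, wage $c_a$, backlog penalty $c_b$ and closing penalty $c_{\rm lost}$. Total deliveries equal $s_1+\sum_t x_t-s_{T+1}$. That model is therefore (1) with $k=0$, $c_t=c_a$, $g_t(s)=c_bs$ for $t<T$, and $g_T(s)=(q+c_{\rm lost})s$.

## 4. Single-Store Formulation

### 4.1 Reward

The pointwise maximum $A\vee B$ and minimum $A\wedge B$ of two cumulative paths are again plans. We use two versions of the inequality

$$F(A\vee B)+F(A\wedge B)\ \ge\ F(A)+F(B).\tag{2}$$

- **(S)** Inequality (2) holds in every scenario for all plans $A,B$.
- **(M)** It also holds when $A_0$ and $B_0$ are arbitrary integers, with $F$ evaluated on the increments of each path.

Condition (S) is supermodularity in cumulative service. The stronger condition (M) says that the cost $-F$ is multimodular. Both are preserved by sums.

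**Proposition 1 (Admissible Rewards).** *The following rewards satisfy (M):*

1. *every store reward (1);*
2. *every concave function of the service $A_t-A_u$ received in a window;*
3. *$-g(I_{t+1})$, where $g$ is convex and non-decreasing and $I_{t+1}=(I_t+a_{t-k}-x_t)^+$ is lost-sales inventory with a lead time.*

*Every function of a single total $A_t$ satisfies (S).*

Proof in Appendix A.

Item 2 includes non-decreasing costs of the time since last service, which are sums of terms proportional to $(1-A_t+A_u)^+$.

### 4.2 Information

After a history $h$ of length less than $T$, the decision-maker knows a $\sigma$-field $\mathcal F_h$. Nothing is forgotten, so $\mathcal F_h\subseteq\mathcal F_{hj}$, where $hj$ is $h$ followed by action $j$. A *policy* is a random plan for which the event of beginning with $hj$ always lies in $\mathcal F_h$.

Information is *exogenous* if $\mathcal F_h$ depends only on the length of $h$. We then write $\mathcal F_t$ for what is known at the start of period $t$. Information is *two-clock* if $\mathcal F_h$ depends only on the length and the total of $h$. For example, a firm may learn about demand from each passing hour and about travel times from each trip. Our condition is the following.

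- **(I)** Information is exogenous, or $m=1$ and information is two-clock.

### 4.3 Value Function Formulation

At a price $\lambda\ge0$ per unit, set $V(a;\lambda)=F(a)-\lambda A_T$ for complete plans, and define

$$Q(h,j;\lambda)=\mathbb E[V(hj;\lambda)\mid\mathcal F_h],\qquad V(h;\lambda)=\max_jQ(h,j;\lambda).$$

By backward induction, $Q(h,j;\lambda)$ is the largest conditional expectation of $F-\lambda A_T$ over policies beginning with $hj$. We take versions that are Lipschitz in $\lambda$. The *advantage* of the $j$-th unit is

$$\delta(h,j;\lambda)=Q(h,j;\lambda)-Q(h,j-1;\lambda).$$

The arm's *request* is the smallest maximizer of $Q(h,\cdot\,;\lambda)$. As in Gerum et al., the arm is *indexable* if its request after every history is non-increasing in $\lambda$.

### 4.4 Indexability

**Theorem 1 (Maximal Conditions for Indexability).**

*(i) Under (S) and (I), every advantage is non-increasing in $\lambda$, and the arm is indexable. This remains true when period $t$ is charged $\lambda w_t$ per unit, for constants $w_1\ge\dots\ge w_T\ge0$.*

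*(ii) Suppose there are finitely many scenarios, each of positive probability. If the information structure violates (I), then some reward satisfying (M) makes the arm non-indexable.*

*(iii) If a deterministic reward $F$ violates (S), then there is a store reward $R$, with $v=1$, at most two scenarios and exogenous information, such that $F+R$ is non-indexable.*

Proof in Appendix A.

Part (i) needs no Markov property and no threshold structure. If the plan used at a high price ever runs ahead of the plan used at a low price, the two can exchange those stretches. Condition (S) says that the exchange loses no reward, and (I) says that it uses only available information.

Parts (ii) and (iii) concern classes of arms, and an individual arm can be indexable for other reasons. Part (ii) rests on the fact that information about whether to buy a unit is worthless at very low and very high prices. Its value therefore cannot be monotone in the price.

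Classical bandits have passive transition matrix $P_0=I$, while an exogenous regime has $P_0=P_1$. Both are instances of one algebraic condition.

**Corollary 1 (Commuting Dynamics).** *Let $m=1$, and let an observed finite state $Y_t$ move according to $P_{a_t}$. The arm is indexable for every horizon, initial state and reward $\sum_t\varphi_t(Y_t,A_{t-1},a_t)$ if and only if $P_0P_1=P_1P_0$. If the matrices commute, it is also indexable in the discounted infinite-horizon problem, for every reward $\varphi(Y_t,a_t)$ and every discount factor below one.*

Proof in Appendix A.

## 5. Multi-Store Allocation

In this section every arm satisfies (M) and has exogenous information. The arms' rewards and information are mutually independent, and the pool sizes are deterministic. The arms need not be identical.

### 5.1 Priority Index and Online Allocation

Under (M), advantages are non-increasing in $j$ (Lemma 2). The priority index of Gerum et al. for the $j$-th unit is therefore

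$$\Lambda(h,j)=\inf\{\lambda\ge0:\ \delta(h,j;\lambda)\le0\}.$$

In period $t$, the *index policy* serves the units with the largest positive indices, up to $N_t$ of them. Ties between arms are broken arbitrarily, and within an arm smaller $j$ comes first.

The *gain* of a policy is $\mathbb E\sum_\ell[F^\ell(a^\ell)-F^\ell(0)]$. For stores, this is the value that the shared pool adds to the dedicated crews. Let $G$ be the gain of the index policy and $G^*$ the largest gain among policies that respect the pool.

### 5.2 Performance Guarantee

Let $0^{t-1}$ be the history with no service before period $t$, and define

$$\gamma^\ell_{t,j}(\lambda)=\delta^\ell(0^{t-1},j;\lambda)^+,\qquad H_t(\lambda)=\mathbb E\sum_{\ell,j}\gamma^\ell_{t,j}(\lambda).$$

Thus $H_t(\lambda)$ is the surplus lost at price $\lambda$ if service first becomes available in period $t+1$ instead of $t$.

Consider a family of networks, one for each horizon, with fixed $L$, $m$ and $N_t=N$. We call it *steady* if for every $\lambda$ there is a number $H(\lambda)$ with $T^{-1}\sum_t|H_t(\lambda)-H(\lambda)|\to0$.

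**Theorem 2 (Guarantee for the Index Policy).** *Under the assumptions of this section, let $N=\min_tN_t\ge1$. For every $\lambda\ge0$ and every integer $r\ge1$, with $\varepsilon_r=r^r/(r+1)^{r+1}$,*

$$G\ge(1-\varepsilon_r)\sum_t\min\Bigl\{\lambda N_t,\ \frac{N}{N+rm}H_t(\lambda)\Bigr\},\qquad G^*\le\sum_t\bigl(\lambda N_t+H_t(\lambda)\bigr).\tag{3}$$

*For a steady family with $m\le N$, it follows that as $T\to\infty$,*

$$G\ \ge\ \max\Bigl\{\frac14,\ \frac12\Bigl(1-\sqrt{m/N}\Bigr)\Bigr\}\,G^*-o(T).$$

Proof in Appendix A.

Past service can only lower an advantage. The damage from refusing a request is therefore bounded by a quantity that the policy cannot influence. In an uncongested hour no surplus is lost to refusals, and in a congested hour the whole pool is used at a high price. Balancing these two cases gives one half.

The steadiness hypothesis holds for stationary stores whose dedicated crews can keep up on average.

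**Proposition 2 (Steady Stores).** *Consider stores with the costs of Gerum et al., no lead time, and stationary integer demand whose entire past is observed. Let $s^0_t$ be the stationary backlog under the dedicated crew alone. Start from $s_1=s_1^0$, and put $\tau=\min\{t>1:s^0_t=0\}$. If $\mathbb E\sum_{t=1}^{\tau}s^0_t<\infty$ at every store, the family is steady. This holds for bounded demand driven by a finite irreducible hidden chain, with mean below $va_{\min}$.*

Proof in Appendix A.

### 5.3 Limits of the Ranking

**Theorem 3 (Sharpness and Failure of Asymptotic Optimality).**

*(i) For every $\zeta>0$ there are steady families satisfying the assumptions of Theorem 2, with $m=1$ and $N$ arbitrarily large, such that $\limsup_{T}G/G^*\le\frac12+\zeta$.*

*(ii) There is an instance of the model of Gerum et al., with $v=2$ and $a_{\min}=0$, in which the index policy is not asymptotically optimal. The stores are independent and identical, and each regime follows a stationary ten-state cycle revealed at opening. With $N=11L/40$, we have $G^*-G\ge LT/30$ for all sufficiently large $T$ and all sufficiently large multiples $L$ of 40.*

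Proof in Appendix A.

In both examples, a decision in one hour shifts a later request between two adjacent hours. The ranking amplifies these shifts until congested and slack hours alternate, even though aggregate demand is nearly constant. In part (ii), the index policy carries over 20% more backlog than a fixed schedule that uses no more drivers.

## 6. Conclusions

Indexability follows from two properties of the primitives. Rewards are supermodular in cumulative service, and information is exogenous or, with two actions, two-clock. Neither property can be relaxed for the class as a whole. For independent arms with exogenous information, multimodular costs and a steady workload, the worst-case long-run ratio of the index policy tends to exactly one half as each arm becomes small relative to the pool.

We have not determined the exact ratio for small pools. When the calendar makes the workload uneven, the bounds (3) still hold, but they need not yield a constant ratio.

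## Appendix A. Proofs

The proofs follow the order of the main text, with each lemma placed before its first use.

### Proof of Proposition 1

For convex $g$, the function $(y,z)\mapsto g(y-z)$ is submodular. This proves item 2.

Now let $g$ also be non-decreasing. Let $\Phi(A)$ be a maximum, and $\Psi(A)$ a minimum, of terms of the form $\xi+vA_u$ with $\xi$ independent of $A$. Then

$$\Phi(A\vee B)=\Phi(A)\vee\Phi(B),\qquad \Phi(A\wedge B)\le\Phi(A)\wedge\Phi(B),$$
$$\Psi(A\vee B)\ge\Psi(A)\vee\Psi(B),\qquad \Psi(A\wedge B)=\Psi(A)\wedge\Psi(B).$$

Monotonicity of $g$, followed by submodularity of $g(y-z)$, shows that $-g(\Phi-\Psi)$ satisfies (2) for arbitrary $A_0,B_0$.

Unrolling (1) gives

$$s_{t+1}=\max_{0\le u\le t}\bigl(\xi_u+vA_{(u-k)^+}\bigr)-vA_{(t-k)^+},\qquad \xi_u=s_1\mathbf 1\{u=0\}+\sum_{i=u+1}^t(x_i-va_{\min}).$$

Likewise $I_{t+1}=A_{(t-k)^+}-\min_{0\le u\le t}(\xi'_u+A_{(u-k)^+})$, with $\xi'_u$ independent of the plan. Both have the form $\Phi-\Psi$, which proves items 1 and 3. Finally, a function of a single $A_t$ satisfies (2) with equality. ∎

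**Lemma 1.** *Under (I), if $A$ and $B$ are policies, so are $A\vee B$ and $A\wedge B$.*

*Proof.* With exogenous information, a policy is a plan with each $A_t$ measurable for $\mathcal F_t$, and the claim is immediate.

Let $m=1$, and write $\mathcal F_{t,n}$ for the information after $t$ periods with total $n$. For any policy, the event $\{A_t=n,\ A_{t+1}=n'\}$ is a finite union of events in $\mathcal F_{t,n}$.

Let $h$ have length $t$ and total $n$. By induction on $t$, the event that $A\vee B$ begins with $h$ lies in $\mathcal F_{t,n}$. On that event, $A\vee B$ steps up exactly when $A$ or $B$ moves from $n$ to $n+1$, which is also an event in $\mathcal F_{t,n}$. Similarly, $A\wedge B$ stays at $n$ exactly when $A$ or $B$ stays at $n$. ∎

### Proof of Theorem 1

**Part (i).** Fix $\lambda<\lambda'$. Let $A$ attain $Q(h,j-1;\lambda)$ and let $B$ attain $Q(h,j;\lambda')$. By Lemma 1, $A\vee B$ is a policy taking action $j$ after $h$, and $A\wedge B$ is one taking action $j-1$.

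Use $A\vee B$ at price $\lambda$ and $A\wedge B$ at price $\lambda'$. By (2), the combined reward does not fall. The combined charge falls by $(\lambda'-\lambda)(B_T-A_T)^+$. Taking conditional expectations gives

$$Q(h,j;\lambda)+Q(h,j-1;\lambda')\ \ge\ Q(h,j-1;\lambda)+Q(h,j;\lambda').$$

Thus $\delta(h,j;\lambda)\ge\delta(h,j;\lambda')$. The request at $\lambda'$ strictly beats every smaller action at $\lambda'$, so it also does so at $\lambda$. The request at $\lambda$ is therefore at least as large.

With weights, the charge is $\lambda\sum_t(w_t-w_{t+1})A_t$, where $w_{T+1}=0$. The same calculation applies to each term.

**Part (ii).** We first find two neighboring histories $h^-,h^+$, of the same length $t<T$, with different information.

- If $m\ge2$, histories of equal length are connected by unit changes. We may assume that $h^-$ and $h^+$ differ only in one period $i$, with $h_i^+=h_i^-+1$.
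- If $m=1$, histories of equal length and total are connected by adjacent swaps. We may assume $h^-=h01h'$ and $h^+=h10h'$, first differing in period $i$.

In both cases let $h$ be their common initial segment of length $i-1$, and let $n$ be the total of $h^+$. Each of $h^\pm$ can be extended to either total $n$ or $n+1$ in period $t+1$. Writing $|h^\pm|$ for the totals, define

$$\Pi(a)=\sum_{u\le t}\operatorname{dist}(a_u,\{h_u^-,h_u^+\})+\operatorname{dist}(A_t,\{|h^-|,|h^+|\})+\operatorname{dist}(A_{t+1},\{n,n+1\})+\sum_{u>t+1}a_u.$$

Each set here is an integer interval, so $-\Pi$ satisfies (M) by Proposition 1. The penalty vanishes exactly on the four extensions just described, continued with zeros.

Choose an event $E$ that lies in exactly one of $\mathcal F_{h^-}$ and $\mathcal F_{h^+}$. The reward

$$F=\alpha a_i+(1+\mathbf 1_E)(A_{t+1}-n)-K\Pi$$

satisfies (M). There are finitely many scenarios, so for fixed $\alpha$ and large $K$, optimal policies use only the four plans whenever $\lambda\in[0,2]$. The advantage of $h_i^+$ over $h_i^-$ is then $\alpha+d(\lambda)$, where

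$$d(\lambda)=\mathbb E\bigl[(1+p^+-\lambda)^+-(1+p^--\lambda)^+\mid\mathcal F_h\bigr],\qquad p^\pm=\mathbb P(E\mid\mathcal F_{h^\pm}).$$

We have $d(0)=d(2)=0$. Also $(p-\frac12)^+\le p/2$, with equality only for $p\in\{0,1\}$. Exactly one of $p^\pm$ is an indicator, so $d(3/2)\ne0$ on some atom of $\mathcal F_h$.

Set $\alpha=-d(3/2)/2$, using the value on that atom. If $d(3/2)>0$, the request rises between prices $0$ and $3/2$. If $d(3/2)<0$, it rises between $3/2$ and $2$.

**Part (iii).** We first reduce the violation to unit steps. Let $e_t$ be the unit vector in coordinate $A_t$.

If $A\le B$ are distinct plans, then some $A+e_t\le B$ is a plan. To see this, minimize $A_t-t/2$ over the periods with $A_t<B_t$. If $a_t=m$, then period $t-1$ would be a better choice. If $t<T$ and $a_{t+1}=0$, then period $t+1$ would be better.

Take a pair $A,B$ violating (2) with least $\ell_1$ distance. Suppose a plan $A'$ lay strictly between $A\wedge B$ and $A$. The pairs $(A',B)$ and $(A,A'\vee B)$ are closer, so they satisfy (2), and adding those two inequalities gives (2) for $(A,B)$. This is a contradiction, and the same argument applies to $B$. The violating pair is therefore $C+e_i$ and $C+e_j$ for some plan $C$ and periods $i<j$.

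Now take a store with $v=1$, $k=a_{\min}=s_1=0$ and cumulative demand $X=C+e_i+e_j$. Its closing period $\sigma$ equals $j$ with probability $\epsilon$ and $T$ otherwise, and is revealed after period $j$. If $j=T$, put $\epsilon=1$. Define

$$\Pi=(A_T-X_\sigma+s_{\sigma+1})+\sum_{u\le\sigma}\bigl(s_{u+1}-\mathbf 1\{u\in\{i,j\}\}\bigr)^+.$$

The first term counts idle drivers up to $\sigma$ and all drivers after it. So $\Pi\ge0$, with equality exactly when the plan follows $C+ye_i+ze_j$ up to $\sigma$, for some $y,z\in\{0,1\}$, and then stops.

Let $W(y,z)$ be the expected value of $F$ on that plan. Choosing $\epsilon>0$ small if $j<T$, its cross-difference is a negative number $-\Delta$. Its expected total service is a constant plus $\epsilon z$. Choose $\alpha,\beta$ so that

$$W(y,z)+\alpha y+\beta z=\text{constant}+\Delta\,(y/2+z-yz).$$

The reward $R=\alpha A_i+\beta A_j-K\Pi$ has the form (1), with positive wages for large $K$. For large $K$, only plans with $\Pi=0$ are optimal for $F+R$ at prices $0$ and $\Delta/\epsilon$. The unique best choice is $(y,z)=(0,1)$ at the first price and $(1,0)$ at the second. The request in period $i$ thus rises with the price. ∎

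### Proof of Corollary 1

Suppose $P_0P_1=P_1P_0=:R$. We build a random array in which $Z_{i,n}$ is the state after $i$ passive and $n$ active periods. The cell-by-cell coupling is in the spirit of Diaconis and Fill (1990).

Fix the initial state $z_{0,0}$. Give an array on $[0,I]\times[0,J]$ the weight

$$\nu_{I,J}(z)=\frac{\prod P_0(z_{i,n},z_{i+1,n})\ \prod P_1(z_{i,n},z_{i,n+1})}{\prod R(z_{i,n},z_{i+1,n+1})}.$$

The products run over horizontal edges, vertical edges and cells. The weight is zero if the numerator is zero.

Sum successively over $z_{I,0},\dots,z_{I,J-1}$. Each sum combines the bottom and right edges of a cell into an entry of $P_0P_1$, which cancels that cell's denominator. If that entry is zero, the product of the left and top edges is also zero, because $P_1P_0=R$, so the identity still holds. What remains is $\nu_{I-1,J}(z)\,P_0(z_{I-1,J},z_{I,J})$. The symmetric calculation holds for the top row.

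These weights are therefore consistent probability laws. Under $\nu_{T,T}$, given the array on $[0,i]\times[0,n]$, the entries $Z_{i+1,n}$ and $Z_{i,n+1}$ have laws $P_0(Z_{i,n},\cdot)$ and $P_1(Z_{i,n},\cdot)$. Let that rectangle be the information after $i$ passive and $n$ active periods. This information is two-clock, and backward induction gives the same advantages as in the Markov arm.

In every period, the steps of $A\vee B$ and $A\wedge B$ are those of $A$ and $B$ in some order, because paths with steps in $\{0,1\}$ cannot cross without meeting. The reward is a sum over steps, so (2) holds with equality and Theorem 1(i) applies. For discount factor $\beta$, take $w_t=\beta^{t-1}$ and let $T\to\infty$. Monotonicity of the advantage passes to the limit.

Conversely, suppose the matrices do not commute. Choose states $y,y'$ with $\eta=(P_0P_1-P_1P_0)(y,y')>0$. Start at $y$ with $T=3$, and charge $\eta$ for $a_1=1$. Impose a large penalty unless $A_2=1$, and another unless $a_3=\mathbf 1\{Y_3=y'\}$. For $\lambda\in[0,2]$ the first advantage is $\eta(\lambda-1)$, so the request rises with the price. ∎

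**Lemma 2.** *Under (M) and exogenous information:*

*(a) $\delta(h,j;\lambda)$ is non-increasing in $j$;*

*(b) $\delta(h,j;\lambda)\le\delta(0^{t-1},j;\lambda)$ for every $h$ of length $t-1$;*

*(c) $\delta(h,j;\lambda)+\lambda$ is non-decreasing in $\lambda$.*

*Proof.* Allow any integer $A_0$. Let $\tilde Q(u,n;\lambda)$ be the optimal conditional value of $F-\lambda A_T$, given $\mathcal F_t$, the past path $u=(A_0,\dots,A_{t-1})$ and $A_t=n$. The exchange in Theorem 1(i) gives, for any two such initial paths $p,p'$ and $\lambda\le\lambda'$,

$$\tilde Q(p\vee p';\lambda)+\tilde Q(p\wedge p';\lambda')\ \ge\ \tilde Q(p;\lambda)+\tilde Q(p';\lambda').\tag{4}$$

Adding one to every coordinate lowers $\tilde Q$ by $\lambda$. Hence the advantage $D(u,n)=\tilde Q(u,n)-\tilde Q(u,n-1)$ is unchanged by that shift. By (4) with $\lambda=\lambda'$, it is non-decreasing in $u$.

For (a), $D(u,n+1)=D(u-\mathbf 1,n)\le D(u,n)$. For (b), we have $u\le A_{t-1}\mathbf 1$, and the constant path represents the history $0^{t-1}$. For (c), $D(u,n)+\lambda=\tilde Q(u,n)-\tilde Q(u+\mathbf 1,n)$. This is non-decreasing in $\lambda$ by (4) with $p=(u,n)$ and $p'=(u+\mathbf 1,n)$. ∎

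**Lemma 3.** *Let $S^1,\dots,S^L\ge0$ be independent, with total mean $H<\infty$. Let $Z$ be their sum after the $r$ largest are removed. For every $B\ge0$,*

$$H-\mathbb E(Z-B)^+\ \ge\ (1-\varepsilon_r)\min\{H,B\}.$$

*Proof.* Assume $H>0$, since otherwise the claim is trivial. Sum the products $S^{\ell_0}\cdots S^{\ell_r}$ over ordered tuples of distinct indices. Summing over one index at a time contributes a factor of at least $Z$, so the total is at least $Z^{r+1}$. By independence, $\mathbb EZ^{r+1}\le H^{r+1}$.

The maximum of $(z-1)/z^{r+1}$ over $z>0$ is $\varepsilon_r$. Hence $\mathbb E(Z-H)^+\le\varepsilon_rH$, which proves the claim for $B\ge H$. The left side of the claim is concave in $B$ and non-negative at $B=0$, which proves it for $B<H$. ∎

### Proof of Theorem 2

By independence, an arm's $Q$-function is unchanged if it also observes the other arms. For any network policy and any arm, telescoping the Bellman equation and using Lemma 2(a) gives

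$$\mathbb E[F(a)-\lambda A_T]=\mathbb EV(\emptyset;\lambda)-\sum_t\mathbb E\Bigl[\sum_{j>a_t}\delta_{t,j}^++\sum_{j\le a_t}\delta_{t,j}^-\Bigr].\tag{5}$$

Here $\delta_{t,j}$ is the advantage at the realized history, and $\delta^-=\max\{-\delta,0\}$.

Applying (5) to the zero plan shows that $\sum_\ell\mathbb E[V^\ell(\emptyset;\lambda)-F^\ell(0)]=\sum_tH_t(\lambda)$. The bound on $G^*$ follows from (5) and the pool constraint. For the index policy we obtain

$$G=\sum_t\mathbb E\Bigl[\sum_{\ell,j}\gamma^\ell_{t,j}+\sum_{\text{served}}(\lambda-\delta^-)-\sum_{\text{unserved}}\delta^+\Bigr].$$

Let $\mu_t$ be the largest unserved index, or zero if there is none, and put $y_t=(\mu_t-\lambda)^+$. We bound the two kinds of units using Theorem 1(i) and Lemma 2.

- A served unit has zero advantage at its index $\Lambda>0$, so $\lambda-\delta^-\ge\min\{\lambda,\Lambda\}$. If $\mu_t>0$, exactly $N_t$ units are served, each with $\Lambda\ge\mu_t$.
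- An unserved unit has non-positive advantage at price $\mu_t$, so $\delta^+\le y_t$. It also has $\delta^+\le\gamma^\ell_{t,j}$.

Therefore

$$G\ge\sum_t\mathbb E\Bigl[N_t\min\{\lambda,\mu_t\}+\sum_{\ell,j}(\gamma^\ell_{t,j}-y_t)^+\Bigr].\tag{6}$$

The policy does not depend on $\lambda$. Dropping the last sum and letting $\lambda\to\infty$ gives

$$G\ge\sum_tN_t\,\mathbb E\mu_t.\tag{7}$$

Put $\theta=rm/(N+rm)$, and combine (6) and (7) with weights $1-\theta$ and $\theta$. Let $S_t^\ell=\sum_j\gamma^\ell_{t,j}$ and $S_t=\sum_\ell S_t^\ell$. Let $Z_t$ be the sum of the $S_t^\ell$ without the $r$ largest, and let $B_t=\lambda N_t/(1-\theta)$.

If $y_t=0$, the combined integrand is at least $(1-\theta)S_t$. If $y_t>0$, then since $\theta N_t\ge(1-\theta)rm$, it is at least

$$\lambda N_t+(1-\theta)\Bigl[rm\,y_t+\sum_{\ell,j}(\gamma^\ell_{t,j}-y_t)^+\Bigr]\ \ge\ (1-\theta)(B_t+S_t-Z_t).$$

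The last step holds because the $r$ largest arms have at most $rm$ units. In both cases the integrand is at least $(1-\theta)[S_t-(Z_t-B_t)^+]$.

The variables $S_t^\ell$ are evaluated at the zero history, so they are independent whatever the policy has done. Lemma 3 now gives (3).

For a steady family, $H$ is non-negative, non-increasing and Lipschitz, since the functions $H_t$ are so with constant $Lm$. Choose $\lambda$ with $\lambda N=(1-\theta)H(\lambda)$. Then (3) yields

$$G\ge(1-\varepsilon_r)\frac{N}{2N+rm}\,G^*-o(T).$$

For $r=1$ and $m\le N$, the factor is at least $1/4$. For $r=\lfloor\sqrt{N/m}\rfloor$, use $\varepsilon_r\le1/(2r+2)$. The factor is then at least $\frac12(1-\frac12\sqrt{m/N})^2\ge\frac12(1-\sqrt{m/N})$. ∎

### Proof of Proposition 2

By stationarity, $H_t(\lambda)$ depends only on $T-t$. It suffices to show that each first-period advantage converges in $L^1$ as $T\to\infty$.

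Every plan has $s_t\le s_t^0$, so every plan has zero backlog at the stopping time $\tau$. Earlier actions do not affect later costs. The advantage is therefore unchanged if the problem is stopped at $\tau$.

Drop the terms that do not depend on the plan. In the stopped problem, all costs after period $T$ are non-negative. By hiring no more pooled drivers, they can be held to at most $C\sum_{t=T+1}^{\tau}s_t^0$, where $C=c_b+q+c_{\rm lost}$. The stopped $Q$-values for any two horizons of at least $T$ thus differ by at most the conditional expectation of this sum, which tends to zero in $L^1$.

In the hidden Markov case, the increments $x_t-va_{\min}$ are bounded and have negative mean. The Chernoff bound for finite irreducible chains gives exponential tails for $s_1^0$ and $\tau$, so the required expectation is finite. ∎

### Proof of Theorem 3

Both constructions use one recursion. For $0<n\le1/4$, let

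$$w_t=n+u_{t-2}-u_{t-3},\qquad u_t=\min\{1,w_t^+\},\qquad (u_{-2},u_{-1},u_0)=(1,0,0).\tag{8}$$

Direct substitution gives

$$(w_1,\dots,w_{12})=(n-1,\ n,\ n,\ 2n,\ n,\ 2n,\ 0,\ 2n,\ -n,\ 3n,\ -n,\ 4n).$$

Afterwards the odd terms $u_t$ stay at zero, and the even terms rise by $n$ until they reach one.

In both constructions the regime is a phase that advances cyclically. Initial phases are independent, uniform and revealed at opening. Let $M_t$ be the number of arms in phase 0 in period $t$. It is periodic in $t$, with mean $M$. Fix a small $\eta>0$, and call the draw *balanced* if every $M_t$ is within $\eta M$ of $M$. The probability of a balanced draw tends to one as $M\to\infty$.

**Part (i).** Use four phases, $L=4M$, $m=1$ and $N=\lceil(1+n)M\rceil$. If the actions in one cycle are $b_0,\dots,b_3$, that cycle pays

$$\min\{1,b_2+b_3\}+2n\min\{1,b_0+b_1+b_2\}-nb_2-b_1.$$

Actions outside the horizon count as zero. Condition (M) holds by Proposition 1. The family is steady because $H_t$ is constant away from the ends of the horizon. Outside the last three periods, the advantages are as follows.

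| Phase and history | Advantage | Index |
|---|---|---|
| 3, with $b_2=0$ | $1-\lambda$ | $1$ |
| 3, with $b_2=1$ | $-\lambda$ | $0$ |
| 2, not yet served in the cycle | $n-(\lambda-1)^+$ | $1+n$ |
| 2, already served in the cycle | $-n-(\lambda-1)^+$ | $0$ |
| 1 | negative | $0$ |
| 0 | $n-\lambda$ for $\lambda\le1$ | $n$ |

Let $U_t$ be the number of phase-0 arms served in period $t$. On a balanced draw all phase-2 requests are met, so

$$U_t=\min\bigl\{M_t,\ (N-M_{t-2}+U_{t-2}-U_{t-3})^+\bigr\}.$$

The initial values are $U_{-2}=M_{-2}$ and $U_{-1}=U_0=0$. After division by $M$, this is (8) with errors of order $\eta$.

In (8), $w_t$ eventually alternates between $n-1<0$ and $n+1>1$. By continuity, for small $\eta$ the system reaches $U_t=0$ in odd periods and $U_t=M_t$ in even periods within a bounded time. Substitution shows that it stays there.

Each service then adds at most $1+n$ in odd periods and $2n$ in even periods. The average gain per period is at most $(1+3n)N/2$. Serving every arm in phase 3 is feasible and gains $M$ per period on average. Unbalanced draws contribute $o(M)$ per period in expectation. Hence

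$$\limsup_T\frac{G}{G^*}\le\frac{(1+3n)(1+n)}2+o(1)\quad\text{as }M\to\infty.$$

Taking $n$ small proves (i).

**Part (ii).** Take $v=2$, $c_b=1$, $q=0.9$, $c_a=1.5$ and $c_{\rm lost}=2$, with a non-binding staffing limit and zero initial backlog. These values satisfy the parameter conditions of Gerum et al. There are ten phases. One order arrives in each of phases $0,2,3,5$, and none in the others. Let $L=10M$ and $N=11M/4$.

*The indices.* Write $p=c_a+\lambda$, and consider $3/2\le p<4$. An optimal plan never sends an empty driver. It also never leaves two orders waiting. Otherwise, moving the next driver to the present would save backlog cost, and if there is no next driver, adding one would save at least $2(q+c_{\rm lost})>p$. So every pair of orders is dispatched at once, and the only choice is whether to send a lone order.

Let $\Delta_i$ be the extra cost of leaving one order at the end of phase $i$, and put $\kappa_i=\min\{p,\Delta_i\}\in[0,p]$. Under the smallest-maximizer convention, a lone order is sent exactly when $p<\Delta_i$. We have

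$$\Delta_i=\begin{cases}1+\kappa_{i+1}&\text{if no order arrives in phase }i+1,\\ 1+p-\kappa_{i+1}&\text{if one does.}\end{cases}$$

Consider periods up to $T-10$. Starting from $\Delta_9\ge1$, the recursion gives $\Delta_6\ge\min\{p+1,4\}>p$. It then gives

$$\Delta_5=1+p,\quad\Delta_4=1,\quad\Delta_3=2,\quad\Delta_2=1+(p-2)^+,\quad\Delta_1=\min\{p,2\},\quad\Delta_0=1+\min\{p,2\}.$$

The ranking therefore has three levels:

1. *urgent loads*, namely pairs and lone orders in phases 5 and 6, with index at least $5/2$;
2. lone orders in phase 0, with index $3/2$;
3. lone orders in phase 3, with index $1/2$.

Lone orders in phases 1, 2 and 4 are never sent.

*The dynamics.* A store refused in phase 0 forms a pair in phase 2. A store served in phase 0 forms one in phase 3. Every store has one new urgent load in phase 5, whether or not a lone order was sent in phase 3. Postponing an urgent load by one period changes none of this.

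Let $U_t$ count refused phase-0 orders and $Z_t$ postponed urgent loads. The excess of the first two levels over the pool is

$$W_t=U_{t-2}+(M_{t-3}-U_{t-3})+M_{t-5}+Z_{t-1}+M_t-N,$$

and $U_t=\min\{M_t,W_t^+\}$ and $Z_t=(W_t-M_t)^+$. Zero initial backlog corresponds to $U_{-2}=M_{-2}$ and $U_{-1}=U_0=Z_0=0$.

With equal phase counts, this is (8) with $n=1/4$ through period 14. From period 13 on, $W_t/M$ alternates between $-1/2$ in odd periods and $5/4$ in even periods. For small $\eta$, a balanced draw reaches the same pattern by continuity and stays in it by substitution. In odd periods $U_t=Z_t=0$. In even periods $U_t=M_t$ and $Z_t=M/4+O(\eta M)$. No load is postponed twice, as the recursion assumed.

*The costs.* We omit terms of order $\eta M$. All $N$ drivers are used in every period, because the $M/2$ spare drivers in odd periods take lone phase-3 orders. Over two periods, total waiting consists of:

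- $2M$ for the refused phase-0 orders;
- $M$ for the half of that cohort whose phase-3 order waits two periods;
- $M$ for the phase-2 orders of the other cohort;
- at least $M/4$ for postponed loads.

This is at least $17M/8$ per period.

For comparison, fix a small $\epsilon>0$. Give a fraction $3/4-\epsilon$ of each cohort a driver in phases $0,3,5$, and give the rest a driver in phases $2,5$. This uses $(11/4-\epsilon)M$ drivers per period, so it is feasible on balanced draws when $\eta$ is small relative to $\epsilon$. The two schedules incur waiting of 1 and 4 per cycle, or $(7/4+3\epsilon)M$ per period in total. On unbalanced draws, let the comparison policy copy the index policy.

The initial transient and the last ten periods contribute $O(M)$. Hence

$$G^*-G\ \ge\ \mathbb P(\text{balanced})\Bigl[\bigl(\tfrac38-3\epsilon-O(\eta)\bigr)MT-O(M)\Bigr].$$

Since $M=L/10$ and $3/80>1/30$, this proves (ii). ∎
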